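\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Sharp Convergence Rates for Learning \texorpdfstring{\\}{ } Symbolic Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symbolic Reward Machines (SRMs) describe non-Markovian rewards by automata whose guards read the raw observation. Krug and Neider showed that their algorithm LSRM-FT recovers such a machine in the limit, provided that every state-sequence recurs infinitely often. This premise fails for continuously distributed observations, and the theorem gives no rate.
We prove convergence in every Markov Decision Process under the usual random exploration, and we determine the rate when transitions are noisy. Suppose that the state space splits into $m$ cells, within each of which transition probabilities differ by at most a factor $\rho$. For a machine with $n$ states and episodes of length $H$, reaching error $\varepsilon$ under all policies takes
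\[
\frac1\varepsilon\,\exp\Theta\Big(m\cdot\min\big\{n^2\ln\rho,\ n\sqrt{\ln\rho\,\ln(\rho nH)}\big\}\Big)
\]
episodes, up to logarithmic factors and the size of the templates. The upper bound is attained by LSRM-FT with any policy learner, once it checks new hypotheses against old episodes. The lower bound applies to every algorithm, for $\rho\ge9$, large $n$, long episodes and small $\varepsilon$.
\end{abstract}

\section{Introduction}
In Reinforcement Learning (RL), an agent has to work out its task from the rewards it receives. Often these rewards depend on the past. A delivery robot, for example, is paid at a door only if it has collected the parcel before. Reward Machines (RMs) \cite{icarte} store the relevant part of the past in a finite automaton, and JIRP \cite{jirp} infers this automaton during training. Both need a labeling function that turns observations into events.

Krug and Neider \cite{kn} dispense with the labeling function. Their Symbolic Reward Machines (SRMs) test the observation with arithmetic guards, and their algorithm LSRM-FT infers the automaton together with the constants in the guards. Their main theorem \cite[Theorem~3]{kn} states that the hypotheses converge to an almost surely equivalent SRM if the templates can express the true guards and every state-sequence is seen infinitely often.

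However, continuously distributed state-sequences are never seen twice. The theorem therefore says nothing about the environments in which symbolic guards are most useful. It also leaves open how many episodes are needed. The difficulty is that a hypothesis is tested under the training policies and then used to judge other policies, which may expose its errors far more often.

We remove the recurrence premise and determine the rate. The error of a hypothesis is the largest probability, over all policies, that it predicts a wrong reward within $H$ steps. We first show that this error tends to zero almost surely in every Markov Decision Process (Theorem~\ref{thm:limit}). We then consider environments with $m$ cells, within each of which transition probabilities differ by at most a factor $\rho\geq2$. For an SRM with $n$ states, put
\begin{equation}\label{eq:gamma}
\Gamma=m\cdot\min\Big\{n^2\ln\rho,\ n\sqrt{\ln\rho\,\ln(\rho nH)}\Big\}.
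\end{equation}
Our main result is that LSRM-FT with a replay step reaches error $\varepsilon$ after $\exp(O(\Gamma))/\varepsilon$ episodes, up to logarithmic factors and the template size (Theorem~\ref{thm:rate}). For long episodes, no algorithm can improve the exponent by more than a constant factor (Theorem~\ref{thm:lower}). As an example, for fixed $m$ and $\rho\ge 9$ and for $H=n^2$, the optimal exponent is $\Theta(n\sqrt{\ln n})$. If actions may be free of noise, it becomes $\Theta(mn\ln H)$ for long episodes. The key step is an inequality that limits how much a change of policy can amplify the disagreement of two automata (Theorem~\ref{thm:transfer}).

There is related work on inferring RMs. The guarantees of \cite{jirp,stochastic} are asymptotic and concern finite label sets. Corazza et al.\ \cite{causal} bound the length of a shortest counterexample in a finite environment, and Shehab et al.\ \cite{shehab} recover an RM and its labels from an optimal policy in a finite environment. The regret bounds of Bourel et al.\ \cite{bourel} take the structure of the RM as given. Sample bounds for regular decision processes \cite{ronca,cipollone} need finitely many observations and a margin by which automaton states can be distinguished. We assume neither. Symbolic automata can be identified from characteristic samples \cite{fisman,habermehl}, but these samples contain the exact endpoints of the guards, which continuous observations miss.

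Furthermore, there are general tools for a change of policy. Reweighting whole trajectories \cite{kearns} costs a factor $\rho^H$. Sekhari et al.\ \cite{sekhari} obtain a power of $H$ whose degree is linear in the rank of the dynamics. Relative perturbation bounds for Markov chains \cite{ocinneide,solan} are exponential in the number of states of the chain. Two SRMs and $m$ cells have $mn^2$ joint states, so the first term in \eqref{eq:gamma} is a bound of this known kind. In the example $H=n^2$, each of these tools leads to an exponent of order at least $n^2$. To our knowledge, the second term in \eqref{eq:gamma} and the matching lower bounds for both terms are new. We name the origins of individual proof ideas where we use them.

\section{Preliminaries}
This section fixes the environment model and introduces the noise condition.

\begin{definition}[MDP]
A Markov Decision Process consists of a Borel set $S\subseteq\mathbb R^d$ of states, an initial state $s_I$, a finite set $A$ of actions, and a transition kernel $p(\cdot\mid s,a)$. Its rewards are produced by an SRM.
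\end{definition}

An episode starts in $s_0=s_I$ and yields a \textbf{state-sequence} $s_1,\dots,s_H$ and a \textbf{reward-sequence}. Terminal states can be given an absorbing dummy successor, on which every SRM stays where it is and outputs zero. Our upper bounds also allow longer episodes, since they use only the first $H$ steps.

A policy $\pi$ maps state histories measurably to distributions on $A$, and $\Prob_\pi$ is the resulting law of the states. The policy is $\xi$-greedy if it always gives each action probability at least $\xi/|A|$. Given the earlier episodes, the next state-sequence of any learning agent has law $\Prob_\pi$ for some $\pi$: take the conditional law of its action given the state history. If the agent acts $\xi$-greedily, so does this $\pi$.

\begin{definition}[Noisy MDP]
Let $\rho\ge2$. An MDP is $(m,\rho)$-noisy if $S$ can be partitioned into at most $m$ Borel sets, called cells, such that
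\[
p(\cdot\mid s,a)\le\rho\,p(\cdot\mid s',a')
\]
for all states $s,s'$ in the same cell and all actions $a,a'$.
\end{definition}

The learner does not need to know $p$, $\rho$ or the cells. As an example, take a grid such as the Office World \cite{icarte}, and replace the chosen action by a uniform one with probability $\theta$. This MDP is $(|S|,|A|/\theta)$-noisy. For a continuous example, let a robot move in a rectangle by a bounded displacement plus independent Gaussian noise in each coordinate, clipped at the walls. In each coordinate, the density in the interior and the masses at the two walls lie between positive constants. Hence this MDP is $(1,\rho)$-noisy for some finite $\rho$.

\section{Symbolic Reward Machines}
In this section, we recall SRMs \cite{kn} and study how the disagreement of two SRMs depends on the policy.

\begin{definition}[SRM]
An SRM has finitely many states, one of them initial, and finitely many transitions. Each transition carries a real output and a guard, which is a formula of linear real arithmetic over the environment state. In every SRM state, each $s\in S$ satisfies exactly one outgoing guard. On reading $s$, the SRM follows that transition and emits its output.
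\end{definition}

For two SRMs $C$ and $C'$, let $X(C,C')$ be the event that their reward-sequences on $s_1,\dots,s_H$ differ, and define
\[
\dist(C,C')=\sup_\pi\Prob_\pi\big(X(C,C')\big).
\]
This distance satisfies the triangle inequality. We call $C$ and $C'$ almost surely equivalent on $H$ steps if it is zero.

\subsection{Comparing SRMs under Different Policies}
Fix an $(m,\rho)$-noisy MDP and two SRMs with at most $n$ states each. After adding unreachable states, the disjoint union $Q$ of their state sets has $N=2n$ elements. There are about $mN^2$ pairs to track, but a spanning forest on them has fewer than $mN$ edges. This observation underlies the equivalence test of Hopcroft and Karp \cite{hk}. We develop a quantitative version of it.

\subsubsection{Pairs and Their Values}
Identify two environment states if they lie in the same cell and trigger the same transition in every $q\in Q$. The classes form a finite alphabet $\Sigma$. For a cell $i$, let $\mathcal P_i$ be the closed convex hull of the distributions on $\Sigma$ induced by $p(\cdot\mid s,a)$, with $s$ in cell $i$ and $a\in A$. Any $P,P'\in\mathcal P_i$ satisfy $P\le\rho P'$.

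A \emph{source} from cell $i$ is a law on infinite words whose first letter has a distribution in $\mathcal P_i$, and in which each later letter has a conditional distribution in $\mathcal P_j$, where $j$ is the cell of the preceding letter. Every policy induces a source from the cell of $s_I$.

A \emph{pair} is $z=(i,\{q,q'\})$ with a cell $i$ and $q,q'\in Q$. We write $\mathcal P_z=\mathcal P_i$. For a letter $x$, let $zx=\top$ if $q$ and $q'$ emit different outputs on $x$. Otherwise, $zx$ is the pair formed by the cell of $x$ and the two successor states. Let $\tau_z\in\{1,2,\dots,\infty\}$ be the number of letters after which $z$ first reaches $\top$. We regard the pairs with $q\ne q'$ as the \emph{edges} of a graph that has one clique on $Q$ for each cell.

Fix a discount $g$ with $1/\rho\le g\le1-1/(2H)$. Define an upper and a lower value by
\[
v(z)=\sup\Ex\,g^{\tau_z},\qquad \ell(z)=\inf\Ex\,g^{2\tau_z},\qquad v(\top)=\ell(\top)=1,
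\]
where both extrema range over the sources from the cell of $z$. These are discounted control problems with finitely many states and compact action sets. They satisfy the Bellman equations \cite[Chapter~6]{puterman}
\begin{equation}\label{eq:bellman}
v(z)=g\max_{P\in\mathcal P_z}\Ex_P\,v(zx),\qquad
\ell(z)=g^2\min_{P\in\mathcal P_z}\Ex_P\,\ell(zx).
\end{equation}
If the two ends of a path emit different outputs, then so do the two ends of one of its edges. Thus, for every path between the two states of $z$,
\begin{equation}\label{eq:triangle}
v(z)\le\sum_{e\text{ on the path}}v(e).
\end{equation}
We want to bound $v$ by a multiple of $\ell$. The first lemma shows that a concave kink at the value of a pair neutralizes the choice of the distribution at that pair. Put $R=2\rho^2$.

\begin{lemma}[One step]\label{lem:step}
Let $z$ be a pair and $P\in\mathcal P_z$.
\begin{enumerate}
\item[(a)] We have $g\,\Ex_P\,\ell(zx)\le\rho^2\ell(z)$.
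\item[(b)] Let $\phi$ be concave, increasing and piecewise linear with $\phi(0)=0$. Suppose that $\ell(z)=0$, or that the slope of $\phi$ drops by the factor $R$ at $\ell(z)$. Then $g\,\Ex_P\,\phi(\ell(zx))\le\phi(\ell(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=\ell(z)$ and $Y=\ell(zx)$, and let $P'$ attain the minimum in \eqref{eq:bellman}. Then $g\Ex_PY\le g\rho\Ex_{P'}Y=\rho y/g\le\rho^2y$. This proves (a), and also (b) for $y=0$.

Let $y>0$. From $\Ex_{P'}(Y-y)_+=\Ex_{P'}(y-Y)_++y(1-g^2)/g^2$ we obtain
\[
\Ex_P(Y-y)_+\le\rho^2\,\Ex_P(y-Y)_++\rho y(1-g^2)/g^2.
\]
Let $\sigma$ be the slope of $\phi$ just to the right of $y$. Concavity gives
\[
\phi(Y)\le\phi(y)+\sigma(Y-y)_+-R\sigma(y-Y)_+\qquad\text{and}\qquad R\sigma y\le\phi(y).
\]
Since $\rho^2\le R$ and $\rho(1+g)/g\le R$, it follows that
\[
g\,\Ex_P\,\phi(Y)\le g\phi(y)+\sigma\rho y(1-g^2)/g\le g\phi(y)+(1-g)R\sigma y\le\phi(y).
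\]
This proves (b).\qed
\end{proof}

\subsubsection{Contracting the Pairs in Blocks}
A kink for every edge costs a factor $R^{mN^2}$. To do better, we build a minimum spanning forest in Kruskal's order \cite{kruskal} and process $b$ of its edges at a time. Each block needs only $b^2$ kinks. The earlier blocks are contracted, which costs a factor polynomial in $\rho$, $N$ and $H$. Balancing the two costs produces the square root in \eqref{eq:gamma}.

\begin{lemma}[Comparison of values]\label{lem:blocks}
Every pair $z$ satisfies $v(z)\le\exp(54\Gamma)\,\ell(z)$.
\end{lemma}

\begin{proof}
For a set $U$ of edges, let $\phi_U$ be the piecewise linear function with $\phi_U(0)=0$ and final slope $1$ whose slope drops by the factor $R$ at each positive value of $\ell$ on $U$. Then $y\le\phi_U(y)\le R^{|U|}y$.

First, let $U$ contain all edges, and let $\mu$ be the maximum of $v-\phi_U\circ\ell$ over all pairs and $\top$. If $\mu>0$, it is attained at a pair. Then \eqref{eq:bellman} and Lemma~\ref{lem:step}(b) give $\mu\le g\mu$, which is impossible. As $R\le\rho^3$, we get
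\begin{equation}\label{eq:crude}
v\le R^{mN^2}\ell\le\exp(12mn^2\ln\rho)\,\ell .
\end{equation}

Next, fix an integer $b\ge1$ and sort the edges by increasing $\ell$, breaking ties arbitrarily. The rank of an edge set is the size of a spanning forest of it. Adding an edge raises the rank by at most one. Hence there are initial segments $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_J$ of the order such that $F_J$ contains all edges, consecutive ranks differ by at most $b$, and $J\le\lceil mN/b\rceil$. Put $w_0=0$, $w_J=1$, and $w_j=\max_{e\in F_j}\ell(e)$ otherwise. Then $\ell\le w_j$ on $F_j$ and $\ell\ge w_j$ on the other edges. With $B=2HN^2R^{b^2+1}$, we claim that
\begin{equation}\label{eq:claim}
v(z)\le B^{J-j}\max\{\ell(z),w_j\}\quad\text{for all pairs }z.
\end{equation}
This is clear for $j=J$. We assume it for some $j\ge1$, write $G=B^{J-j}$, and prove it for $j-1$.

\emph{The potential.}
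Call an edge of $F_j\setminus F_{j-1}$ \emph{leading} if it joins two different components of $F_{j-1}$ and is the first edge in the order that joins these two. After contracting the components, the leading edges form a simple graph of rank at most $b$. So there are at most $b^2$ of them. Let $\phi=\phi_U$ for the set $U$ of leading edges.

Give the edges of $F_{j-1}$ length $0$ and every other edge $e$ length $\phi(\ell(e))$. Let $\Phi(z)$ be the length of a shortest path between the two states of $z$, and put $\Phi(\top)=\phi(1)$. Note that $\Phi\le\phi\circ\ell\le\phi(1)$.

For each $z$, fix a simple shortest path on which all edges from $F_j\setminus F_{j-1}$ are leading. Such a path exists. Indeed, any other edge of $F_j\setminus F_{j-1}$ can be replaced by edges of length $0$ and at most one leading edge that is no longer, and loops can be erased afterwards. The path has fewer than $N$ edges. The sums below range over them.

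\emph{Pairs with $\Phi(z)\ge w_j$.}
Every edge $e$ of the path satisfies $\max\{\ell(e),w_j\}\le\Phi(z)$. For $e\in F_j$, this holds because $\ell(e)\le w_j$. For $e\notin F_j$, it holds because $\ell(e)$ is at most the length of $e$. By \eqref{eq:triangle} and the induction hypothesis,
\begin{equation}\label{eq:far}
v(z)\le GN\Phi(z).
\end{equation}
This inequality also holds for $\top$.

\emph{Pairs with $\Phi(z)<w_j$.}
Edges outside $F_j$ have length at least $w_j$, so the path consists of leading edges and edges of $F_{j-1}$. For every letter $x$,
\[
\Phi(zx)\le\sum_e\phi(\ell(ex)).
\]
Indeed, if some $ex$ equals $\top$, the right side is at least $\phi(1)$. Otherwise $zx\neq\top$, and the pairs $ex$ form a walk between the two states of $zx$. We apply Lemma~\ref{lem:step}(b) to the leading edges. To the edges of $F_{j-1}$, we apply Lemma~\ref{lem:step}(a) and $\phi(y)\le R^{b^2}y$. For all $P\in\mathcal P_z$, this gives
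\begin{equation}\label{eq:near}
g\,\Ex_P\,\Phi(zx)\le\Phi(z)+N\rho^2R^{b^2}w_{j-1}.
\end{equation}

\emph{Combining the cases.}
Let $\mu$ now be the maximum of $v-GN\Phi$. If $\mu>0$, then by \eqref{eq:far} it is attained at a pair with $\Phi(z)<w_j$. There, \eqref{eq:bellman} and \eqref{eq:near} yield $\mu\le g\mu+GN^2\rho^2R^{b^2}w_{j-1}$. Since $1-g\ge1/(2H)$ and $\Phi\le R^{b^2}\ell$, we conclude in either case that
\[
v(z)\le GNR^{b^2}\big(\ell(z)+2HN\rho^2w_{j-1}\big)\le GB\max\{\ell(z),w_{j-1}\}.
\]
This proves \eqref{eq:claim}. For $j=0$, it reads $v\le B^J\ell$.

It remains to choose $b$. Let $L=\ln(\rho nH)$. If $\sqrt{L/\ln\rho}>n$, then $\Gamma=mn^2\ln\rho$ and \eqref{eq:crude} suffices. Otherwise, take $b=\lceil\sqrt{L/\ln\rho}\,\rceil\le n$. Then $J\le3mn/b$ and $\ln B\le3L+3(b^2+1)\ln\rho\le18L$. Therefore $J\ln B\le54mn\sqrt{L\ln\rho}=54\Gamma$.\qed
\end{proof}

The two different discounts in $v$ and $\ell$ now allow us to return to episodes of fixed length.

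\begin{theorem}[Change of policy]\label{thm:transfer}
Let $C$ and $C'$ be SRMs with at most $n$ states in an $(m,\rho)$-noisy MDP. Then every policy $\pi$ satisfies
\[
\dist(C,C')\le\exp(110\Gamma)\;\Prob_\pi\big(X(C,C')\big).
\]
\end{theorem}

\begin{proof}
Let $z$ consist of the cell of $s_I$ and the two initial states, and write $\tau=\tau_z$. Then $X(C,C')=\{\tau\le H\}$. Let $\pi'$ be a second policy. Put $\Lambda_0=\exp(54\Gamma)$ and $g=(2\Lambda_0)^{-1/H}$, so that $g\le2^{-1/H}\le1-1/(2H)$.

If $g<1/\rho$, then $\rho^H<2\Lambda_0$. Comparing the two sources letter by letter gives $\Prob_{\pi'}(\tau\le H)\le2\Lambda_0\Prob_\pi(\tau\le H)$.

Otherwise, Lemma~\ref{lem:blocks} applies with this $g$. For $\tau>H$ we have $g^{2\tau}\le g^Hg^\tau$, and hence
\[
\ell(z)\le\Ex_\pi g^{2\tau}\le\Prob_\pi(\tau\le H)+g^Hv(z)\le\Prob_\pi(\tau\le H)+\ell(z)/2 .
\]
Consequently,
\[
\Prob_{\pi'}(\tau\le H)\le g^{-H}v(z)\le2\Lambda_0^2\,\ell(z)\le4\Lambda_0^2\,\Prob_\pi(\tau\le H).
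\]
Finally, $4\Lambda_0^2\le\exp(110\Gamma)$ because $\Gamma\ge\ln2$.\qed
\end{proof}

\section{Learning Symbolic Reward Machines}
We now turn to inference. Algorithm~\ref{alg:lsrm} shows LSRM-FT, which keeps the episodes that contradict its current hypothesis in a set $E$ of counterexamples. A new hypothesis may fail on an old episode that never entered $E$. The optional inner loop, which we call \emph{replay}, rules this out. It is our only change to the algorithm, and it terminates because each iteration adds another recorded episode to $E$. We write $C_K$ for the hypothesis after $K$ episodes and $C^*$ for the SRM of the environment.

\begin{algorithm}
\caption{LSRM-FT with optional replay}\label{alg:lsrm}
\begin{algorithmic}[1]
\State $E\gets\emptyset$; $C\gets$ the one-state SRM with output zero
\For{$K=1,2,\dots$}
  \State Run and record one episode of the policy learner for $C$
  \If{$C$ does not reproduce its rewards}
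    \State Add the episode to $E$; $C\gets\mathrm{infer}(E)$
    \While{replay is enabled and $C$ fails on a recorded episode}
      \State Add that episode to $E$; $C\gets\mathrm{infer}(E)$
    \EndWhile
    \State Restart the policy learner
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{LSRM with Formula Templates}
Each state of a hypothesis has $f$ guards, where $f$ is a fixed parameter. The guards are fixed Boolean combinations of $f$ sign bits and of atoms, and each atom compares a fixed linear form of the environment state with a threshold. The solver selects the signs, the thresholds, and the successor and output of each guard. Inputs that satisfy no guard take a self-loop with output zero. The procedure $\mathrm{infer}(E)$ returns such a hypothesis that is consistent with $E$ and has as few states as possible. The constraint encoding of \cite{kn} implements it. We allow the solver to break ties arbitrarily.

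As in \cite{kn}, we assume that $C^*$ has this form. Let $n$ be its number of states, which the algorithm does not know. Every $C_K$ then belongs to the class $\mathcal C$ of hypotheses with at most $n$ states. Let $D\ge nf$ be the number of thresholds in a hypothesis with $n$ states. For the box templates of \cite{kn}, we have $D=2dnf$.

\subsection{LSRM Convergence}
Our convergence results all rest on the following lemma. It uses the standard bracketing technique, which Haghtalab et al.\ \cite{hrs} also apply to adaptively generated data.

\begin{lemma}[Elimination]\label{lem:elim}
Let $\nu$ be a measure on $S$ of finite mass $W\ge1$, and let $\Lambda\ge1$. Suppose that
\begin{enumerate}
\item under every policy, $s_1,\dots,s_H$ visit a Borel set $V$ with probability at most $\nu(V)$; and
\item $\dist(C,C^*)\le\Lambda\,\Prob_\pi(X(C,C^*))$ for all $C\in\mathcal C$ and all policies $\pi$ that the agent may follow.
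\end{enumerate}
For $0<\varepsilon\le1$, put $\alpha=\varepsilon/(2\Lambda)$ and $Z=(18D^3W/\alpha)^D$. Then the expected number of indices $K$ with $\dist(C_K,C^*)>\varepsilon$ is at most $Z/\alpha$. With replay, the probability that there is such an index $K\ge K_0$ is at most $Z\exp(-\alpha K_0)$.
\end{lemma}

\begin{proof}
For each linear form, cut the real line at quantiles of the image of $\nu$, so that every open interval between or beyond the cuts has mass at most $\alpha/D$. At most $DW/\alpha$ cuts are needed. The cut points and the open intervals form at most $3DW/\alpha$ pieces.

Pad each hypothesis to $n$ states. Its \emph{type} records its signs, its successors, and the piece containing each threshold. For each output, it also records which of the at most $nf+1$ outputs of $C^*$, including zero, it equals, if any. The number of types is at most
\[
(2n(nf+2))^{nf}(3DW/\alpha)^D\le Z.
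\]

Call a type \emph{bad} if it contains some $C$ with $\dist(C,C^*)>\varepsilon$, and fix such a $C$. Let $V$ be the set of environment states at which the linear form of some atom falls into the same open interval as the threshold of that atom. Then $\nu(V)\le\alpha$. Let $F$ be the event that $X(C,C^*)$ occurs and $V$ is not visited. Outside $V$, all hypotheses of the type take the same transitions, and their outputs match the same outputs of $C^*$. Thus an episode in $F$ contradicts all of them. Given the past, each episode lies in $F$ with probability at least $\varepsilon/\Lambda-\alpha=\alpha$.

If $F$ occurs while the current hypothesis has this type, the episode enters $E$ and the type never appears again. So each bad type is in use for at most $1/\alpha$ episodes in expectation. With replay, any occurrence of $F$ removes the type for good. The type then survives $K_0$ episodes with probability at most $\exp(-\alpha K_0)$. Summing over the bad types proves both statements.\qed
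\end{proof}

\subsubsection{Convergence in Arbitrary MDPs}
In a continuous state space, LSRM-FT need not reach distance zero after finitely many episodes. Suppose that observations are uniform on $[0,1)$ and the reward is $1$ exactly on $[0,1/2)$. Finitely many episodes leave an interval of consistent thresholds, and the solver may avoid $1/2$ forever. The distance does, however, tend to zero.

\begin{theorem}[LSRM-FT convergence in every MDP]\label{thm:limit}
Suppose that the agent acts $\xi$-greedily for a fixed $\xi>0$. In every MDP, LSRM-FT with or without replay satisfies $\dist(C_K,C^*)\to0$ almost surely. If $S$ is finite, then almost surely $\dist(C_K,C^*)=0$ for all large $K$.
\end{theorem}

\begin{proof}
The law of the first $H$ steps under any policy has density at most $(|A|/\xi)^H$ with respect to that under a $\xi$-greedy policy. Hence Lemma~\ref{lem:elim} applies with $\Lambda=(|A|/\xi)^H$, and with $\nu$ equal to $|A|^H$ times the sum of the laws of $s_1,\dots,s_H$ under uniform actions. For every rational $\varepsilon>0$, almost surely only finitely many $C_K$ have distance above $\varepsilon$. If $S$ is finite, there are only finitely many events $X(C,C^*)$, so the distance takes finitely many values.\qed
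\end{proof}

\subsubsection{Convergence Rate in Noisy MDPs}
Theorem~\ref{thm:transfer} replaces the exponential dependence on $H$ in the last proof. It also makes exploration unnecessary, so the next result holds even for a policy learner that does not converge.

\begin{theorem}[LSRM-FT convergence rate]\label{thm:rate}
There is an absolute constant $c$ with the following property. Run LSRM-FT with replay and any policy learner in an $(m,\rho)$-noisy MDP, and let $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, we have $\dist(C_K,C^*)\le\varepsilon$ for all
\[
K\ \ge\ \frac{\exp(c\Gamma)}{\varepsilon}\Big(D\ln\frac{2DH}{\varepsilon}+\ln\frac1\zeta\Big).
\]
\end{theorem}

\begin{proof}
Choose a state $s^i$ in each cell $i$ and an action $a$. The measure $\nu=H\rho\sum_ip(\cdot\mid s^i,a)$ satisfies the first condition of Lemma~\ref{lem:elim}, and its mass is $W\le H\rho m\le H\exp(\Gamma)$. Theorem~\ref{thm:transfer} provides the second condition with $\Lambda=\exp(110\Gamma)$. The lemma bounds the failure probability by $\zeta$ as soon as
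\[
K_0\ge\frac{2\Lambda}{\varepsilon}\Big(D\ln\frac{36D^3W\Lambda}{\varepsilon}+\ln\frac1\zeta\Big).
\]
Since $\Gamma\ge\ln2$, the right side is at most the stated bound for a suitable $c$.\qed
\end{proof}

The result extends to actions without noise. Let $\bar p(\cdot\mid s)$ be the average of $p(\cdot\mid s,a)$ over the actions. Every finite MDP satisfies the condition below with $m=|S|$ and $\kappa=|A|$.

\begin{corollary}[LSRM-FT convergence rate without action noise]\label{cor:nonoise}
Suppose that $S$ has $m$ cells such that $p(\cdot\mid s,a)\le\kappa\,\bar p(\cdot\mid s')$ for all $s,s'$ in the same cell and all $a$. If the agent acts $\xi$-greedily, then the conclusion of Theorem~\ref{thm:rate} holds with $(2\kappa nH/\xi)^{O(mn)}$ in place of $\exp(c\Gamma)$.
\end{corollary}

\begin{proof}
Let $\theta=\xi/(2H)$ and $\rho=\kappa/\theta$. The kernel $p'=(1-\theta)p+\theta\bar p$ is $(m,\rho)$-noisy. A $\xi$-greedy policy is a mixture of the uniform policy, with weight $\theta$, and some policy $\pi$. Its state-sequences under $p$ therefore have the law that $\pi$ produces under $p'$. Moreover, passing from $p$ to $p'$ reduces $\dist$ by at most the factor $(1-\theta)^{-H}\le2$. By Theorem~\ref{thm:transfer}, Lemma~\ref{lem:elim} thus applies to $p$ with $\Lambda=2\exp(110\Gamma)$ and $\nu=H\kappa\sum_i\bar p(\cdot\mid s^i)$. It remains to note that $\Gamma\le mn\ln(\rho nH)$.\qed
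\end{proof}

Because $\dist$ is uniform over policies, the learned SRM can stand in for the true one during policy optimization.

\begin{corollary}[Near-optimal policies]
Suppose that the outputs of $C^*$ and $C_K$ lie in $[0,1]$. If the expected return of a policy is within $\varepsilon'$ of the optimum for $C_K$, then it is within $\varepsilon'+2H\dist(C_K,C^*)$ of the optimum for $C^*$.
\end{corollary}

\begin{proof}
Under each policy, the two expected returns differ by at most $H\dist(C_K,C^*)$. Apply this to the given policy and to every competitor.\qed
\end{proof}

\section{Lower Bound}
We now show that the exponent $\Gamma$ is optimal. We construct two SRMs that can be told apart only by keeping two tokens separate for a long time. A suitable policy achieves this, whereas a learner cannot steer the tokens at all.

\subsubsection{Two Tokens on a Cycle}
Let $r\ge2$ and $k=8r+1$. Two tokens lie on $\Z_k$, and each \emph{move} acts on both. There are four moves: the two \emph{rotations} $x\mapsto x\pm2$, and the two \emph{jumps} $0\mapsto1$ and $1\mapsto0$, which fix all other points. Tokens that meet stay merged. This is a reversible variant of the automaton of \v{C}ern\'y \cite{cerny}, whose merging time under random inputs was computed by Gusev \cite{gusev}.

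\begin{lemma}[Merging and steering]\label{lem:tokens}
\begin{enumerate}
\item[(a)] Under independent uniform moves, the tokens merge from any position after at most $4k^4$ moves in expectation.
\item[(b)] Let $\rho>3$, and start the tokens at $(0,4r)$. One can recommend a move for every position such that the following holds. If each move is the recommended one with conditional probability $\rho/(\rho+3)$, then the tokens are separate after $t$ moves with probability at least $\big(1-(3/\rho)^{r^2-1}\big)^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the fewer than $k^2$ positions $(x,x')$ with $x\ne x'$. If a move takes one of them to another, the opposite move takes it back. So they form an undirected graph, and the substochastic matrix $M$ of a uniform move on them is symmetric. Define the \emph{gap} as $\Delta=x'-x\in\{1,\dots,k-1\}$. Rotating until $x'=1$ and then applying $1\mapsto0$ lowers the gap by one. Thus the tokens can merge from every position.

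(a) Let $\psi(z)$ be the expected merging time from position $z$, and let $\psi^*$ be its maximum. Since $(I-M)\psi$ is the all-ones vector,
\[
k^2\psi^*\ge\psi^{\mathsf T}(I-M)\psi=\sum_{\{z,z'\}}M_{zz'}\big(\psi(z)-\psi(z')\big)^2+\sum_z\Big(1-\sum_{z'}M_{zz'}\Big)\psi(z)^2 .
\]
Keep only the terms along a shortest merging path from a maximizer of $\psi$. This path has at most $k^2$ steps, each of probability at least $1/4$. By the Cauchy--Schwarz inequality, the right side is at least $(\psi^*)^2/(4k^2)$. Hence $\psi^*\le4k^4$.

(b) A single move can merge the tokens only if $\Delta\in\{1,k-1\}$. We first show that such positions have graph distance at least $r^2$ from $(0,4r)$. A path to one of them takes the gap, in steps of one, from $4r$ to $6r$ or to $2r$.

In the first case, fix $\Delta$ with $4r<\Delta<6r$. The first jump from gap $\Delta$ to $\Delta+1$ is preceded by a jump from $\Delta-1$ to $\Delta$, with only rotations in between. After the earlier jump, $x\in\{0,1-\Delta\}$. Before the later jump, $x\in\{1,-\Delta\}$. So the rotations shift $x$ by $\pm1$ or $\pm\Delta$ modulo $k$. Fewer than $r$ rotations produce an even shift of absolute value below $2r$, which is congruent to none of these. The path therefore has length at least $(2r-1)r\ge r^2$. The second case is the same with $2r<\Delta<4r$ and the two sets of values of $x$ exchanged.

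Let $Y$ be the graph distance of the current position from $(0,4r)$. Recommend a move that lowers $Y$, or any move if $Y=0$. While $0<Y<r^2$, no move merges the tokens or raises $Y$ by more than one, and so $(\rho/3)^Y$ is a supermartingale. By optional stopping, an excursion from $Y=0$ reaches $r^2$ before it returns with probability at most $(3/\rho)^{r^2-1}$. At most $t$ excursions begin during $t$ moves.\qed
\end{proof}

\subsubsection{Environments and Tasks}
The construction uses coprime integers $m'$ and $n'$, probabilities $\eta$ and $\beta$, and a function $\omega\colon[0,1)\to\Z_4$ that is constant on each of $U$ intervals of equal length. The actions are $\Z_4$. The environment states are $s_I=(0,0,0,1)$ and the tuples
\[
(i,o,y,u)\in\{0,\dots,m'-1\}\times\{0,\dots,5\}\times\{0,1\}\times[0,1).
\]
Under action $a$, the successor $(i',o',y',u')$ of $(i,o,y,u)$ is drawn as follows.
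\begin{itemize}
\item Independently of everything else, $u'$ is uniform and $y'$ equals $1$ with probability $\beta$.
\item With probability $\eta$, the step is a \emph{tick}. Then $i'=i+1\bmod m'$, and $o'$ is $5$ if $i'=0$ and $4$ otherwise.
\item Otherwise, the step is a move. Then $i'=i$, and $o'\in\{0,1,2,3\}$ names the move. It equals $a+\omega(u)\bmod 4$ with probability $\rho/(\rho+3)$ and each other value with probability $1/(\rho+3)$. From $s_I$, it is uniform.
\end{itemize}
With the values of $i$ as cells, this MDP is $(m',\rho)$-noisy. Hiding the useful action behind observations that do not repeat is a device from lower bounds for RL with rich observations; see \cite{sekhari}.

The SRMs $C^0$ and $C^1$ have an initial state and the states $(x,j)\in\Z_k\times\Z_{n'}$. From the initial state, both go to $(0,0)$, except that $C^1$ goes to $(4r,0)$ on a move with $y=1$. In all other states, the two SRMs behave alike. A move acts on $x$, and a tick adds one to $j$. A tick with $o=5$ that brings $j$ to $0$ outputs $x/k$, where $0\le x<k$. All other outputs are zero. Six box templates per state express these guards, with one negated box in the initial state.

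Put $T=m'n'$. The two SRMs can disagree only if the first step is a move with $y=1$. In that case, their $x$-components are two tokens started at $(0,4r)$. As $m'$ and $n'$ are coprime, $x$ is first revealed at the $T$-th tick. The SRMs disagree at that tick if the tokens are still separate, and otherwise they never disagree.

\begin{theorem}[Lower bound for every learner]\label{thm:lower}
There are absolute constants $c'>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge1$, $\rho\ge9$, $H\ge\max\{\rho,(mn)^2\}$, and
\[
0<\varepsilon\le\varepsilon_0:=\tfrac1{40}\exp(-m2^{-n}).
\]
Consider any algorithm that returns an SRM $C$ after $K\le\exp(c'\Gamma)/\varepsilon$ episodes of length $H$. Then there are an $(m,\rho)$-noisy MDP with four actions and $S\subseteq\mathbb R^4$, and an SRM $C^*$ with at most $n$ states and six box templates per state, for which $\dist(C,C^*)>\varepsilon$ with probability at least $2/5$.
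\end{theorem}

\begin{proof}
First, we fix the parameters. Let
\[
\lambda=\ln\rho,\quad h=\min\{\ln H,\ n^2\lambda/400\},\quad r=\big\lceil\sqrt{2h/\lambda}\,\big\rceil+1,\quad\eta=\exp(-h/3),\quad\beta=\varepsilon/\varepsilon_0 .
\]
We have $h\ge\lambda$, and $h$ and $H$ exceed any given constant if $n_0$ is large. Thus $k=8r+1\le12\sqrt{h/\lambda}+17$ satisfies both $k\le n-1$ and $k\le29\sqrt{h/\lambda}$. Using $3/\rho\le\rho^{-1/2}$, we obtain
\begin{equation}\label{eq:params}
(3/\rho)^{r^2-1}\le\exp(-h)\qquad\text{and}\qquad4k^4\eta\le\exp(-h/4).
\end{equation}
Let $m'$ be the largest power of two not above $m$, and let $n'$ be the largest power of three not above $(n-1)/k$. Then both SRMs have at most $n$ states, and $mn/(7k)\le T\le mn$. Since $\ln(\rho nH)\le3\ln H$,
\[
hT\ge mn\sqrt{\lambda h}/203\ge\Gamma/4060 .
\]
We take $c'=1/65000$, so that $K\le\exp(hT/16)/\varepsilon$.

Second, we show that $C^0$ and $C^1$ are far apart for every $\omega$. Consider the policy that chooses $a$ so that $a+\omega(u)$ is the move recommended by Lemma~\ref{lem:tokens}(b). Let $t=\lceil2T/\eta\rceil$. Then $t\le3mn\exp(h/3)\le3H^{5/6}\le H-1$. The first step separates the tokens with probability $\beta(1-\eta)\ge\beta/2$. By Markov's inequality, the next $t$ steps contain $T$ ticks with probability at least $1/2$. Given the times of the ticks, Lemma~\ref{lem:tokens}(b) and \eqref{eq:params} show that the tokens stay separate with probability at least
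\[
(1-\exp(-h))^t\ge\exp\big(-6mn\exp(-2h/3)\big)\ge\exp(-1-m2^{-n}).
\]
For the last step, note that $6mn\exp(-2h/3)$ is at most $6H^{-1/6}\le1$ if $h=\ln H$, and at most $6mn\exp(-n^2/300)\le m2^{-n}$ otherwise. Altogether,
\[
\dist(C^0,C^1)\ge\tfrac{\beta}{4}\exp(-1-m2^{-n})>3\varepsilon .
\]

Third, we consider an episode whose moves are independent and uniform. From any position, the next tick comes before the tokens merge with probability at most $\eta$ times the expected merging time. By Lemma~\ref{lem:tokens}(a) and \eqref{eq:params}, the two SRMs disagree with probability at most
\begin{equation}\label{eq:rare}
\beta(4k^4\eta)^T\le40\varepsilon\exp(m2^{-n}-hT/4)\le40\varepsilon\exp(-hT/8).
\end{equation}
Here we used $T\ge m/2$.

Finally, draw the $U$ values of $\omega$ independently and uniformly, where $U\geq10(KH)^2$. As long as the observed values of $u$ lie in distinct intervals, the value $\omega(u)$ at the current state is uniform and independent of the learner's history and action. The next move is then uniform, whatever the learner does. An interval repeats with probability at most $1/10$. By \eqref{eq:rare}, a disagreement occurs before the first repetition with probability at most $40\exp(-hT/16)\le1/10$.

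Run the learner against $C^0$ and against $C^1$, with the same $\omega$ and the same randomness. With probability at least $4/5$, both runs see the same data and return the same SRM. By the triangle inequality, this SRM has distance above $\varepsilon$ from one of the two targets. So the two failure probabilities, averaged over $\omega$, sum to at least $4/5$. For some $\omega$ and one of the targets, the failure probability is at least $2/5$.\qed
\end{proof}

These tasks have $D\le48n$. Hence Theorems~\ref{thm:rate} and~\ref{thm:lower} agree up to the constant in the exponent and a factor $\ln(H/\varepsilon)$. The environments also satisfy the condition of Corollary~\ref{cor:nonoise} with $\kappa=4$, whatever the value of $\rho$. Taking $\rho=H$ gives the lower bound $H^{c'mn}/\varepsilon$, so the exponent in that corollary is optimal as well for fixed $\kappa\ge4$ and $\xi$.

\section{Conclusion}
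We proved that LSRM-FT converges in every MDP without any recurrence of state-sequences. In noisy MDPs, a replay step gives it the sample complexity $\exp(O(\Gamma))/\varepsilon$, up to logarithmic factors and the template size, and for long episodes no learner has an exponent of smaller order. The horizon enters this exponent only through $\sqrt{\ln H}$, and it drops out once $\ln H$ exceeds $n^2\ln\rho$. Our bounds count episodes. They do not cover the running time of the solver or the convergence of a neural policy learner. The constants in the two exponents are far apart, and it remains open whether a learner that knows the transition kernel can do better.

\end{document}
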